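# On Polynomial Growth of the Posterior Number of Clusters in Dirichlet Process Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Dirichlet process prior, the number of clusters among $n$ observations is logarithmic in $n$. We determine how much larger it can be a posteriori, for Gaussian location mixtures with a Gaussian prior on the means, without assuming that the model is correct. Over data sets with bounded $p$-th moment, the largest possible order is exactly $n^{1/(3+p)}$. For a Pitman–Yor prior with discount $\xi$ it is exactly $n^{\xi+(1-\xi)/(3+p)}$. For i.i.d. data whose density decays like $|x|^{-1-\beta}$, the Dirichlet process posterior has $(\kappa+o(1))n^{1/(3+\beta)}$ clusters, with an explicit constant $\kappa$. This threshold shows how far the lower bounds of Yang, Xia, Ho and Jordan on the posterior odds of $s+1$ against $s$ clusters can be improved. In geometric mean, the odds are exponential in a power of $n$ below it, and of order $1/s$ up to logarithms above it.

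## 1 Introduction

Dirichlet process mixture models (DPMMs) [3, 6, 13] and Pitman–Yor process mixture models (PYPMMs) [19] let the data choose the number of clusters $K_n$. This is a main reason for their use in clustering, where the data seldom come from the assumed family.

Most of the theory for $K_n$ concerns data from a finite mixture. Miller and Harrison [15, 16] proved that $K_n$ is then inconsistent, and Alamichel et al. [1] extended this to other priors. The overestimation can be reduced, and sometimes removed, by learning the concentration parameter $\alpha$ or letting it vanish [5, 18]. Ascolani [4] recently showed that $K_n$ is of order $\log n$ for a well-specified finite mixture, a compact parameter space and large enough $\alpha$.

Yang, Xia, Ho and Jordan [23] considered general data. They studied the ratio $R(s)$ of the posterior probabilities of $s+1$ and $s$ clusters. For the DPMM they gave lower bounds of order $1/s$ under a uniform prior on the means and $1/s^2$ under a Gaussian prior. They asked whether these rates are optimal, and how $K_n$ grows when the truth has infinitely many components. They also pointed out that the second question needs upper bounds on $R(s)$, which cannot hold without assumptions on the data.

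We answer these questions for the Gaussian prior in terms of the tails of the data. We prove the following.

- For the DPMM, $K_n$ is bounded by an explicit function of the empirical tail counts (Theorem 3.1). With a bounded $p$-th sample moment the bound is $O(n^{1/(3+p)})$. Beyond this point the geometric mean of $R$ over $[s,2s)$ lies between $c/s$ and $C(\log n)^2/s$.
- For i.i.d. data with density $f(x)\sim b|x|^{-1-\beta}$, the DPMM has $K_n\sim\kappa n^{1/(3+\beta)}$, where $\kappa$ is explicit and does not depend on $\alpha$ (Theorem 3.6). Below this threshold, averages of $\log R(s)$ are of order $n^{2/(3+\beta)}$, and we identify their limit.
- For every discount $0\le\xi<1$, the largest order of $K_n$ under a $p$-th moment bound is exactly $n^{\xi+(1-\xi)/(3+p)}$ (Theorem 4.1). With a bounded second moment this is $n^{1/5}$ for the DPMM and $n^{(1+4\xi)/5}$ for the PYPMM.

The exponent has a simple heuristic explanation. Fitting $N$ points spread over $[X,2X]$ with $k\le X$ clusters costs about $NX^2/k^2$ in log likelihood and $kX^2$ in log prior, which suggests $k\approx N^{1/3}$. Many more than $X$ clusters bring little gain, because the kernel has unit width. When $N\le nX^{-p}$, the smaller of $N^{1/3}$ and $X$ is at most $n^{1/(3+p)}$.

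Penalized quantization problems of this kind appear in work on the maximum a posteriori partition [12, 22]. Bounds on the number of atoms of the nonparametric maximum likelihood estimator [9, 21] are a frequentist analogue of Theorem 3.1. To our knowledge, neither the worst-case growth of the posterior number of clusters nor its growth under heavy tails has been determined before.

Section 2 sets up the models. Section 3 treats the DPMM, first for arbitrary data and then for power-law tails. Section 4 treats the PYPMM. Section 5 gives examples, and Section 6 lists what remains open.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\ell=\lceil\log n\rceil$, and $(y)_k$ for the rising factorial. The standard normal density is $\phi$, and $p_G=\phi*G$. Positive constants $c,C$ may change from line to line and depend only on fixed parameters. The sample size $n$ is always taken large enough. An event holds *with overwhelming probability* (w.o.p.) if, with the data held fixed, it fails with probability at most $e^{-c\ell^2}$.

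## 2 Preliminaries

Fix $\alpha>0$, $0\le\xi<1$ and $\sigma>0$, and let $g$ be the $\mathcal N(0,\sigma^2)$ density. A partition of $[n]$ into $s$ blocks $A$ has prior probability
$$\frac{\prod_{j=0}^{s-1}(\alpha+j\xi)}{(\alpha)_n}\prod_A(1-\xi)_{|A|-1}.$$
Each block receives an independent centre $\theta_A\sim g$, and its observations are independent $\mathcal N(\theta_A,1)$. The DPMM is the case $\xi=0$. For $1\le s<t\le n$ we write
$$P(s)=\mathbb P(K_n=s\mid\{x_i\}_{i=1}^n),\qquad R(s)=\frac{P(s+1)}{P(s)},\qquad \bar R(s,t)=\Big(\prod_{j=s}^{t-1}R(j)\Big)^{1/(t-s)}.$$

One family of measures will serve both models. A *configuration* on $S\subseteq[n]$ is a partition of $S$ together with a centre for each block. For $a>0$, give it the weight
$$\prod_A\Big[a\,(1-\xi)_{|A|-1}\,g(\theta_A)\prod_{i\in A}\phi(x_i-\theta_A)\,d\theta_A\Big].\tag{2.1}$$
Let $Q_a$ be the normalized measure on configurations on $[n]$. When $\xi=0$, the posterior is $Q_\alpha$, and
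$$Q_a(K_n=s)\propto(a/\alpha)^sP(s).\tag{2.2}$$
A mode of $K_n$ has probability at least $1/n$, so it obeys every bound that $K_n$ obeys w.o.p.

Let $\vartheta_i$ be the centre of the block containing $i$. For an interval $W$, let $K(W)$ be the number of centres in $W$, and let $S(W)=\{i:\vartheta_i\in W\}$. Let $Z_{S,W}(a)$ be the total weight of configurations on $S$ with all centres in $W$, with $Z_{\emptyset,W}=1$. Let $Z^k_{S,W}(a)$ be the part with exactly $k$ blocks. Since (2.1) is a product over blocks,
$$Q_a\big(K(W)=k\mid S(W)=S\big)=Z^k_{S,W}(a)/Z_{S,W}(a).\tag{2.3}$$
We compare these weights with the maximal likelihoods
$$\mathcal L_k=\mathcal L_k(S,W)=\sup_G\prod_{i\in S}p_G(x_i),$$
where $G$ ranges over probability measures on $W$ with at most $k$ support points. For $\mathcal L_\infty$ it ranges over all probability measures on $W$.

Our standing assumption on the data is that, for a fixed $M\ge1$,
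$$\max_i|x_i|\le n^M\qquad\text{and}\qquad\#\{i:|x_i|\le M\}\ge n/2.\tag{2.4}$$

## 3 Sharp Growth Rates for the Posterior of the DPMM

### 3.1 Arbitrary data

Let $N(t)=\#\{i:|x_i|\ge t\}$, and define
$$B=\ell^4+\sum_{j\ge0}2^j\log\big(1+2^{-j}N(2^j)^{1/3}\big).$$

**Theorem 3.1.** *For the DPMM, the following hold uniformly over data satisfying (2.4).*

*(a) $K_n\le CB$ w.o.p.*

*(b) For every integer $s$ with $CB\le s\le n/8$,*
$$\frac cs\le\bar R(s,2s)\le\frac{C(\log n)^2}{s}.$$

*Remark.* The sum defining $B$ has $O(\ell)$ nonzero terms, each at most $n^{1/3}$. Hence $B\le Cn^{1/3}\log n$ for all data satisfying (2.4), however well separated the large observations are.

*Proof.* Until the last step we allow any $\xi\in[0,1)$. We use three lemmas, whose proofs follow this one.

**Lemma 3.2.** *Let $W\subseteq[-n^{M+1},n^{M+1}]$ be a closed interval of length at least one, and let $g_-,g_+$ be the minimum and maximum of $g$ on $W$. Put $m=|S|$ and $\psi(z)=\int_0^z(1-t)^{\xi-1}dt$. For $a>0$, $1\le k\le n$ and $0<z<1$,*
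$$Z_{S,W}(a)\ge m!\,\mathcal L_k\min(1,ag_-n^{-C})^k,\tag{3.1}$$
$$Z^k_{S,W}(a)\le m!\,\mathcal L_k\,(ag_+n^C)^k,\tag{3.2}$$
$$Z_{S,W}(a)\le m!\,\mathcal L_\infty\,z^{-n}e^{a\psi(z)}.\tag{3.3}$$

**Lemma 3.3.** *Let $W$ be a closed interval of integer length $X\ge1$, let $v>0$, and let $k=\lfloor2Xv\rfloor+2$. Wherever the observations lie,*
$$\mathcal L_\infty\le\mathcal L_k\,e^{|S|\eta(v)},\qquad\eta(v)=\begin{cases}v^{-2},&v<1,\\4^{-\lfloor v\rfloor},&v\ge1.\end{cases}$$

**Lemma 3.4.** *Let $0<a\le n^2$.*

*(i) Under $Q_a$, w.o.p. $(x_i-\vartheta_i)^2\le(x_i-\theta)^2+\ell^2$ for every $i$ and every centre $\theta$.*

*(ii) Suppose that $j\ge1$ observations lie in $[y-M,y+M]$. Let $E_y$ be the event that no centre lies in $[y-\ell,y+\ell]$. Then for every $s$,*
$$Q_a(E_y,\,K_n\le s)\le Ca^{-1}e^{y^2/\sigma^2-j\ell^2/3}\,Q_a(K_n\le s+1).$$

We work under $Q_a$. The estimates in Steps 1–3 are uniform in $e^{-n}\le a\le n^2$.

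*Step 1: localization.* By Lemma 3.4(ii) with $y=0$ and $s=n$, w.o.p. some centre lies in $[-\ell,\ell]$. Part (i) then gives, w.o.p.,
$$|\vartheta_i|\le2|x_i|+2\ell\quad\text{for all }i.\tag{3.4}$$
Let $X_0$ be the power of two in $[4\ell,8\ell)$, and put $W_0=[-X_0,X_0]$. Call $W=\pm[X,2X]$ a *shell* if $X$ is a power of two with $X_0\le X\le3n^M$. There are $O(\ell)$ shells. On the event (3.4), every centre lies in $W_0$ or in a shell, and each shell satisfies $|S(W)|\le N(X/4)$.

*Step 2: the shells.* Fix a shell and put $\lambda=X^2/(2\sigma^2)-\log a$. Since $X\ge4\ell$ and $\log a\le2\ell$, we have $\lambda\ge0.9X^2/(2\sigma^2)$. Therefore
$$ag_+n^C\le e^{-\lambda/2},\qquad ag_-n^{-C}\ge e^{-5\lambda}.$$

Put $u=N(X/4)/X^3$. If $u=0$, the shell is empty on (3.4). Otherwise choose $v=u^{1/3}$ when $u<1$, and $v=1+\log u$ when $u\ge1$. In both cases
$$N(X/4)\,\eta(v)\le X^3v,\qquad1\le Xv\le3n^{1/3},\qquad v\le C\log(1+u^{1/3}).$$
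For $|S|\le N(X/4)$, combine (2.3), (3.1), (3.2) and Lemma 3.3 to get
$$Q_a(K(W)=k\mid S(W)=S)\le\exp\big(X^3v+5\lambda(2Xv+2)-k\lambda/2\big)\le e^{\lambda(CXv-k/2)}.$$
Since $\lambda\ge c\ell^2$, summing over $k$ shows that w.o.p. every shell satisfies
$$K(W)\le CX\log\big(1+N(X/4)^{1/3}/X\big).\tag{3.5}$$
In particular, w.o.p. at most $CB$ centres lie outside $W_0$.

*Step 3: the central interval.* On $W_0$ we have $g_-\ge e^{-C\ell^2}$. Lemma 3.3 with $v=\ell$ uses $k\le C\ell^2$ atoms and loses a factor of at most $e$. Hence (3.1) gives $Z_{S,W_0}(1)\ge m!\,\mathcal L_\infty e^{-C\ell^4}$. By (3.3), for all $S$, $a>0$ and $0<z<1$,
$$Z_{S,W_0}(a)\le z^{-n}e^{a\psi(z)+C\ell^4}Z_{S,W_0}(1).\tag{3.6}$$

Given $S(W_0)=S$, the mean of $2^{K(W_0)}$ is $Z_{S,W_0}(2a)/Z_{S,W_0}(a)$. This is nondecreasing in $a$, because $\log Z_{S,W_0}$ is convex in $\log a$. We may thus replace $a$ by $\max(a,1)$ and bound the denominator below by $Z_{S,W_0}(1)$. Taking $z=1-1/n$ in (3.6), so that $\psi(z)\le\ell$, bounds the mean by $e^{C(a\ell+\ell^4)}$. By Markov's inequality and Step 2, w.o.p.
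$$K(W_0)\le C(a\ell+\ell^4),\qquad K_n\le C_1(a\ell+B).\tag{3.7}$$
Taking $\xi=0$ and $a=\alpha$ proves (a).

*Step 4: the ratio.* Let $\xi=0$. The lower bound comes from the singleton argument of Miller and Harrison [16]. With $a=\alpha$, let $Z^t$ and $Z^t_{-i}$ be the total weights of $t$-block configurations on $[n]$ and on $[n]\setminus\{i\}$.

Suppose $|x_i|\le M$. The $(t+1)$-block configurations in which $i$ is a singleton weigh $\alpha(\phi*g)(x_i)Z^t_{-i}\ge cZ^t_{-i}$. The $t$-block configurations in which $i$ is not a singleton weigh at most $nZ^t_{-i}$. Summing over these $i$ gives $(t+1)Z^{t+1}\ge c(n/2-t)Z^t/n$. Hence
$$R(t)\ge c/t\qquad(1\le t\le n/4),\tag{3.8}$$
which proves the lower bound in (b).

For the upper bound, let $s\ge2C_1B$ and $a=s/(2C_1\ell)$. By (3.7), a mode $s_0$ of $K_n$ under $Q_a$ is at most $s$. By (2.2), $P(2s)\le(\alpha/a)^{2s-s_0}P(s_0)$. By (3.8), $P(s)\ge(c/s)^{s-s_0}P(s_0)$. Thus
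$$P(2s)/P(s)\le(C\ell/s)^s(C\ell)^{s-s_0}\le(C\ell^2/s)^s.\qquad\square$$

*Proof of Lemma 3.2:* We may assume $m\ge1$. For $G=\sum_{j\le k}w_j\delta_{t_j}$, expand $\prod_{i\in S}p_G(x_i)$ as a sum over labelings $S\to[k]$. Let $A_j$ be the classes of a labeling and $n_j$ their sizes. A multinomial probability is at most one, so $\prod_jw_j^{n_j}\le\prod_jn_j!/m!$. For each nonempty class,
$$n_j!\le\frac{n^2(1-\xi)_{n_j-1}}{1-\xi},\qquad g_-\prod_{i\in A_j}\phi(x_i-t_j)\le n^C\int_Wg(\theta)\prod_{i\in A_j}\phi(x_i-\theta)\,d\theta.$$
The second inequality holds because the logarithm of the product is $2n^{M+2}$-Lipschitz on $W$. A partition with $s$ blocks arises from at most $n^s$ labelings. Therefore
$$m!\prod_{i\in S}p_G(x_i)\le\sum_{s\le k}\big(n^C/(ag_-)\big)^sZ^s_{S,W}(a),$$
which gives (3.1).

For (3.2), let $w$ be uniform on the simplex of probability vectors of length $k$. For block sizes $n_1,\dots,n_k$,
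$$\prod_j(1-\xi)_{n_j-1}\le\prod_jn_j!=\frac{(m+k-1)!}{(k-1)!}\,\mathbb E\prod_jw_j^{n_j}\le m!\,(n+1)^k\,\mathbb E\prod_jw_j^{n_j}.$$
For fixed $w$ and fixed centres, the sum over all labelings is a $k$-atom likelihood, and so is at most $\mathcal L_k$. Integrating over the centres contributes at most $(ag_+|W|)^k$.

For (3.3), let $\tilde G=\sum w\,\delta_\theta$, where $(w,\theta)$ runs over a Poisson process on $(0,\infty)\times W$ with intensity $a\,w^{-1-\xi}e^{-w}g(\theta)/\Gamma(1-\xi)$. The joint cumulant of the variables $p_{\tilde G}(x_i)$, $i\in A$, is the integral over $W$ of the factor for $A$ in (2.1). The moment–cumulant formula gives
$$Z_{S,W}(a)=\mathbb E\prod_{i\in S}p_{\tilde G}(x_i)\le\mathcal L_\infty\,\mathbb E\,\tilde G(W)^m\le\mathcal L_\infty\,m!\,z^{-m}\,\mathbb Ee^{z\tilde G(W)}.$$
Finally, $\log\mathbb Ee^{z\tilde G(W)}\le a\sum_{j\ge1}(1-\xi)_{j-1}z^j/j!=a\psi(z)$. $\square$

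*Proof of Lemma 3.3:* Given a probability measure $G$ on $W$, it suffices to find a measure $G'$ on $W$ with at most $k$ atoms and mass at most $e^{\eta(v)}$ such that $p_{G'}\ge p_G$ on all of $\mathbb R$. We match moments locally, as in [8, 14]. To get a one-sided bound we use the upper principal representation of Markov–Krein theory [11].

Consider the part of $G$ on one subinterval, translated to $I=[-h/2,h/2]$, and put $\chi(dt)=e^{-t^2/2}G(dt)$. This part contributes $\phi(x)\int e^{xt}\chi(dt)$ to $p_G(x)$. Fix an integer $j\ge1$. If $\chi$ has fewer than $j$ support points in the interior of $I$, put $\chi'=\chi$. Otherwise let $\chi'$ be its Gauss–Lobatto rule [7]. This is a positive measure, supported on the two endpoints and $j-1$ interior nodes $t_i$, with the same moments as $\chi$ up to order $2j-1$.

Interpolate $t\mapsto e^{xt}$ by a polynomial of degree at most $2j-1$, simply at the endpoints and doubly at the interior nodes. For $t\in I$, the function minus its interpolant equals
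$$\frac{x^{2j}e^{x\zeta}}{(2j)!}\,(t^2-h^2/4)\prod_i(t-t_i)^2\le0$$
for some $\zeta\in I$. Hence $\int e^{xt}d\chi\le\int e^{xt}d\chi'$ for every real $x$. So $G'(dt)=e^{t^2/2}\chi'(dt)$ has the required domination property on this subinterval.

If $v<1$, cut $W$ into $\lceil Xv\rceil$ equal subintervals and take $j=1$. The mass grows by a factor of at most $e^{h^2/8}\le e^{1/v^2}$, and the atoms lie at the $\lceil Xv\rceil+1\le k$ endpoints.

If $v\ge1$, use unit subintervals and $j=\lfloor v\rfloor$, giving at most $X(j+1)\le k$ atoms. On $I$, the function $e^{t^2/2}$ exceeds its Taylor polynomial of degree $2j-2$ by an amount between $0$ and $e^{1/8}8^{-j}\le4^{-j}$. The mass therefore grows by a factor of at most $1+4^{-j}$. $\square$

*Proof of Lemma 3.4:* Adding an index $i$ to a configuration multiplies its weight by $(|A|-\xi)\phi(x_i-\theta_A)$ if $i$ joins the block $A$. If $i$ opens a block at $\theta$, the factor is $ag(\theta)\phi(x_i-\theta)d\theta$. Thus all placements with $|x_i-\vartheta_i|\ge d$ together contribute at most $(n+a)\phi(d)$.

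For (i), condition on the configuration of the other indices, and let $d$ be the distance from $x_i$ to its nearest centre. Joining that block contributes at least $(1-\xi)\phi(d)$. So $(x_i-\vartheta_i)^2>d^2+\ell^2$ has conditional probability at most $Cn^2e^{-\ell^2/2}$. A union bound over $i$ proves (i).

For (ii), fix the configuration of all indices other than the $j$ given ones. If it has an extension with $K_n\le s$, it has at most $s$ blocks. Its extensions in $E_y$ contribute a factor of at most $((n+a)\phi(\ell-M))^j$. Now consider the extensions in which the $j$ indices form one new block centred in $[y-1,y+1]$. They have $K_n\le s+1$ and contribute at least $ca\,e^{-y^2/\sigma^2}\phi(M+1)^j$. Compare the two factors and integrate over the fixed configuration. $\square$

**Corollary 3.5.** *Let $p>0$. If $n^{-1}\sum_i|x_i|^p$ is bounded, then (2.4) holds and $B\le Cn^{1/(3+p)}$.*

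*Proof.* Markov's inequality gives $N(t)\le Cnt^{-p}$, and hence (2.4). With $L=n^{1/(3+p)}$, the term of $B$ at $X=2^j$ is at most
$$X\log\big(1+C(L/X)^{1+p/3}\big)\le CL\min\{(X/L)^{1/2},(L/X)^{p/3}\}.\tag{3.9}$$
These bounds sum to $O(L)$. $\square$

### 3.2 Power-law tails

Now let $x_1,x_2,\dots$ be i.i.d. with a density $f$ such that
$$|x|^{1+\beta}f(x)\to b\quad\text{as }|x|\to\infty,\tag{3.10}$$
where $\beta,b>0$. Put $L=n^{1/(3+\beta)}$. For $\nu>0$ define
$$\mathcal E(\nu)=-\sum_{j\ge1}\log\big(1-e^{-4\pi^2j\nu^2}\big),\qquad\Psi(\nu)=-\mathcal E'(\nu)=\sum_{j\ge1}\frac{8\pi^2j\nu}{e^{4\pi^2j\nu^2}-1}.$$
Each term of $\Psi$ is strictly decreasing and blows up at zero. The inequality $y/(e^y-1)\le e^{-y/2}$ gives $\Psi(\nu)\le\nu^{-3}e^{-\pi^2\nu^2}$. Thus $\mathcal E$ is positive, decreasing and strictly convex, and $\Psi$ is a decreasing bijection of $(0,\infty)$.

For $\mu\ge0$ put
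$$\kappa(\mu)=2\int_0^\infty\Psi^{-1}\Big(\frac{u^{1+\beta}}{b}\Big(\frac{u^2}{2\sigma^2}+\mu\Big)\Big)du.$$
Integrating over level sets gives
$$\kappa:=\kappa(0)=2(2\sigma^2b)^{1/(3+\beta)}\int_0^\infty\Psi(\nu)^{1/(3+\beta)}d\nu<\infty.$$
By dominated convergence, $\kappa(\mu)$ decreases continuously and strictly to zero. Let $\Lambda$ be its inverse on $(0,\kappa]$, and put $\Lambda=0$ on $(\kappa,\infty)$.

**Theorem 3.6.** *For the DPMM under (3.10), the following hold for almost every data sequence. In (b) and (c), $0<v_1<v_2$ are fixed and $s_i=\lfloor v_iL\rfloor$.*

*(a) For every $\epsilon>0$, w.o.p. $|K_n/L-\kappa|\le\epsilon$. This remains true for $\alpha=\alpha_n$ whenever $|\log\alpha_n|=o(L^2)$ and $\alpha_n=o(L/\log n)$.*

*(b) We have*
$$L^{-2}\log\bar R(s_1,s_2)\to\frac1{v_2-v_1}\int_{v_1}^{v_2}\Lambda(v)\,dv.$$
*The limit is positive exactly when $v_1<\kappa$.*

*(c) If $v_1>\kappa$, then $c/L\le\bar R(s_1,s_2)\le(\log n)^C/L$ for large $n$.*

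*(d) For large $n$, $R(s)\ge\exp(L^2)$ for every $1\le s\le L/(4\ell)$.*

*Remark.* No smoothness of $f$ is assumed, and $f$ need not be a Gaussian mixture. By (a), letting $\alpha_n$ vanish at a polynomial rate does not change even the leading constant.

*Proof.* The main ingredient is the following local law, which holds for every $\xi\in[0,1)$.

**Lemma 3.7.** *Assume (2.4). Let $L=n^\gamma$ with $0<\gamma<1/3$, and let $\delta=\ell^{-5}$. Let $\varrho$ be continuous and positive on a compact interval $I\not\ni0$. Suppose that, uniformly over $y\in\delta\mathbb Z\cap LI$,*
$$\#\{i:x_i\in[y,y+\delta)\}=(1+o(1))\,\delta L^2\varrho(y/L).\tag{3.11}$$
*Let $a=a_n\le n^2$ satisfy $-L^{-2}\log a\to\mu\in[0,\infty)$. Then for every compact interval $J$ in the interior of $I$ and every $\epsilon>0$, w.o.p. under $Q_a$,*
$$\Big|\frac{K(LJ)}L-\int_J\Psi^{-1}\Big(\frac{u^2/(2\sigma^2)+\mu}{\varrho(u)}\Big)du\Big|\le\epsilon.$$

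Almost surely, the data have three properties for all large $n$.

- Condition (2.4) holds for a large enough $M$, by the Borel–Cantelli lemma and the law of large numbers.
- We have $N(2^j)\le Cn2^{-j\beta}+\ell^2$ for all $j\ge0$. This follows from Chernoff's bound, since only $O(\ell)$ values of $j$ matter.
- Condition (3.11) holds on each $I=\pm[1/m,m]$, $m\ge2$ an integer, with $\varrho(u)=b|u|^{-1-\beta}$. The expected counts have this form because $n=L^{3+\beta}$. They exceed a power of $n$, so Chernoff's bound applies to all cells at once.

Fix such a data sequence. Suppose that $a=o(L/\ell)$ and $-L^{-2}\log a\to\mu$. By (3.7), $K(W_0)=o(L)$ w.o.p. By (3.5) and (3.9), w.o.p. the number of centres with absolute value outside $[L/m,mL]$ is at most $CL(m^{-1/2}+m^{-\beta/3})+o(L)$. Here the term $\ell^2$ in the bound on $N$ adds only $O(\ell)$ per shell. Apply Lemma 3.7 to the remaining centres and let $m$ grow. For every $\epsilon>0$ we obtain
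$$|K_n/L-\kappa(\mu)|\le\epsilon\quad\text{w.o.p. under }Q_a.\tag{3.12}$$
The case $\mu=0$ is (a).

For (b), let $s(\mu)$ be a mode of $K_n$ under $Q_a$ with $a=\alpha e^{-\mu L^2}$. By (3.12), $s(\mu)/L\to\kappa(\mu)$. For $\mu<\mu'$, (2.2) gives
$$\mu L^2\big(s(\mu)-s(\mu')\big)\le\log\frac{P(s(\mu))}{P(s(\mu'))}\le\mu'L^2\big(s(\mu)-s(\mu')\big).$$
Sum along a finite partition of $[0,\mu]$, let $n\to\infty$, and then refine the partition. Since $1/n\le P(s(0))\le1$, this yields
$$L^{-3}\log P(s(\mu))\to-\int_{\kappa(\mu)}^\infty\Lambda(v)\,dv.$$

By (3.8), $\log P(s')\le\log P(s)+O(L\ell)$ whenever $s'\le s=O(L)$. For $0<v<\kappa$, compare $\lfloor vL\rfloor$ with modes $s(\mu)$ just below and just above it. For $v\ge\kappa$, compare it with $s(\mu)$ for small $\mu>0$, and use $P\le1$. In both cases
$$L^{-3}\log P(\lfloor vL\rfloor)\to-\int_v^\infty\Lambda.$$
Subtracting the limits at $v_1$ and $v_2$ proves (b).

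The lower bound in (c) is (3.8). For the upper bound, let $s_0$ be a mode under $Q_a$ with $a=L/\ell^2$. By (3.12), $s_0\le s_1$. Then (2.2) and (3.8) give
$$\frac{P(s_2)}{P(s_1)}\le\Big(\frac{\alpha\ell^2}L\Big)^{s_2-s_0}(CL)^{s_1-s_0}\le L^{-(s_2-s_1)}(C\ell^2)^{s_2}.$$
Since $s_2/(s_2-s_1)$ is bounded, (c) follows.

For (d), choose $\lfloor L/(3\ell)\rfloor$ points $y\in[L,2L]$ with spacing $3\ell$. If $K_n\le s\le L/(4\ell)$, one of the events $E_y$ occurs. Each interval $[y-1,y+1]$ contains at least $cL^2$ observations. Lemma 3.4(ii) therefore gives
$$Q_\alpha(K_n\le s)\le\varepsilon\,Q_\alpha(K_n\le s+1),\qquad\varepsilon=e^{-cL^2\ell^2}.$$
Hence $(1-\varepsilon)P(s)\le\varepsilon P(s+1)$. $\square$

*Proof of Lemma 3.7:* We need to know how best to place a given number of centres when the data are uniform.

**Lemma 3.8.** *Let $G$ be a positive measure of mass $T$ on $\mathbb R/T\mathbb Z$, supported on at most $k$ points. Let $q$ be the convolution of $\phi$ with its periodic extension. Then*
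$$\frac1T\int_0^T\log q\le-\mathcal E(k/T),$$
*with equality for $k$ equally spaced atoms of equal mass.*

Put $T=\ell^4$ and $d=5\ell$. Consider the windows $W=[y,y+T]$, $y\in T\mathbb Z$, that meet $LJ$, and write $W^-=[y+d,y+T-d)$. Define
$$\rho=L^2\varrho(y/L),\qquad t=\frac{(y/L)^2/(2\sigma^2)+\mu}{\varrho(y/L)},\qquad\nu=\Psi^{-1}(t).$$
Both $t$ and $\nu$ stay in compact subsets of $(0,\infty)$. All error terms below are uniform over the windows.

*Step 1: the observations assigned to a window.* By (3.11), every interval of length two in $LI$ contains at least $cL^2$ observations. Apply Lemma 3.4(ii) at the integers. It shows that w.o.p. every subinterval of $LI$ of length $3\ell$ contains a centre. We work on this event and on that of Lemma 3.4(i).

If $x_i\in W$, then $|x_i-\vartheta_i|\le4\ell$. If $\vartheta_i\in W$ and $x_i>\vartheta_i+d$, then a centre in $\vartheta_i+[2\ell,5\ell]$ would contradict Lemma 3.4(i). The same holds on the left. Therefore $S=S(W)$ satisfies
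$$\{i:x_i\in W^-\}\subseteq S\subseteq\{i:x_i\in[y-d,y+T+d]\}.$$
Fix any such $S$. Only $O(\rho d)$ of its observations lie outside $W^-$.

*Step 2: an upper bound on $\mathcal L_k$.* Let $G$ be a probability measure on at most $k$ points of $W$, and put $q=Tp_G$. On $W$ we have $|(\log q)'|\le T$, so $\log q$ varies by at most $1/\ell$ on a cell of length $\delta$. By (3.11) there is $\epsilon_n\to0$, independent of $G$, such that
$$\Big|\sum_{x_i\in W^-}\log q(x_i)-\rho\int_{W^-}\log q\Big|\le\epsilon_n\rho\int_{W^-}|\log q|+\frac{2\rho T}\ell.\tag{3.13}$$
Since $\int q=T$, we have $\int_{W^-}|\log q|\le2T-\int_{W^-}\log q$. Each remaining observation in $S$ has $\log q(x_i)\le\log T$. Hence
$$\sum_{i\in S}\log q(x_i)\le(1-\epsilon_n)\rho\int_{W^-}\log q+o(\rho T).$$

Add to $TG$ a unit mass at the midpoint of each of the $2d$ unit intervals of $W\setminus W^-$, and extend periodically. Convolving with $\phi$ gives a function that is at least $q$ on $W$ and at least $\phi(1/2)$ on $W\setminus W^-$. Lemma 3.8, after rescaling the mass $T+2d$ to $T$, gives
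$$\int_{W^-}\log q\le Cd-T\mathcal E((k+2d)/T).$$
Thus, uniformly in $k$,
$$\log\big(T^{|S|}\mathcal L_k\big)\le-\rho T\Big[(1-\epsilon_n)\,\mathcal E\Big(\frac{k+2d}T\Big)-o(1)\Big].\tag{3.14}$$

*Step 3: a lower bound.* Let $k_*=\lceil\nu T\rceil$, and let $G$ be uniform on the midpoints of $k_*$ equal subintervals of $W$. The periodization of $q=Tp_G$ is bounded above and below by positive constants, and on $W^-$ it differs from $q$ by $o(1)$. The equality case of Lemma 3.8 gives $\int_{W^-}\log q=-T(\mathcal E(\nu)+o(1))$.

Within distance $d$ of $W$ we have $\log q\ge-Cd^2$. The observations outside $W^-$ therefore cost $O(\rho d^3)=o(\rho T)$. By (3.13),
$$\log\big(T^{|S|}\mathcal L_{k_*}\big)\ge-\rho T\,[\mathcal E(\nu)+o(1)].\tag{3.15}$$

*Step 4: the number of centres.* On $W$ we have $\log(ag_\pm n^{\pm C})=-\rho(t+o(1))$. Put $F(w)=\mathcal E(w)+tw$. Substituting (3.14) and (3.15) into (2.3), (3.1) and (3.2) gives, uniformly in $k$,
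$$Q_a(K(W)=k\mid S(W)=S)\le\exp\Big(-\rho T\Big[(1-o(1))F\Big(\frac{k+2d}T\Big)-F(\nu)-o(1)\Big]\Big).$$
The function $F$ is positive and strictly convex, with its minimum at $\nu$. So for each fixed $\epsilon'>0$, the right side is at most $e^{-c\rho T}$ whenever $|k/T-\nu|\ge\epsilon'$. Hence w.o.p. $|K(W)/T-\nu|\le\epsilon'$ for all windows. Summing over the windows gives a Riemann sum for the integral in the lemma. $\square$

*Proof of Lemma 3.8:* We compare an optimal measure with its own translate and count zeros. This method comes from the theory of optimal quadrature, where Zhensykbaev [24] and Nguyen [17] proved the optimality of equally spaced nodes for Sobolev classes and for variation diminishing kernels.

First take $k$ equally spaced atoms of equal mass, and put $\nu=k/T$ and $\omega=e^{-2\pi^2\nu^2}$. Poisson summation and Jacobi's triple product give
$$q(x)=\sum_{j\in\mathbb Z}\omega^{j^2}e^{2\pi\mathrm ij\nu x}=\prod_{j\ge1}(1-\omega^{2j})\,\big|1+\omega^{2j-1}e^{2\pi\mathrm i\nu x}\big|^2.$$
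The logarithm of each modulus has mean zero, so the mean of $\log q$ is $-\mathcal E(\nu)$.

For the inequality we use the Sturm–Pólya theorem [2, 10, 20]: Gaussian convolution does not increase the number of sign changes per period of a continuous periodic function. Replacing atoms by narrow bumps extends it to the signed measures below. It also gives the following statement.

(∗) If $h\not\equiv0$ is continuous and periodic, then $\phi*h$ has at most as many zeros per period, counted with multiplicity, as $h$ has sign changes.

Indeed, let $\phi_{1-\epsilon}$ be the centred normal density of variance $1-\epsilon$, and let $x_0$ be a zero of $\phi*h$ of order $m$. By Taylor expansion and the heat equation, $\epsilon^{-m/2}(\phi_{1-\epsilon}*h)(x_0+\sqrt\epsilon\,y)$ tends to a nonzero multiple of the $m$-th Hermite polynomial in $y$. So for small $\epsilon$, the function $\phi_{1-\epsilon}*h$ changes sign at least $m$ times near $x_0$.

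By compactness, some $G$ maximizes $\int_0^T\log q$. Let it have exactly $j\le k$ atoms $\theta_1,\dots,\theta_j$, in cyclic order. Since $\mathcal E$ is decreasing, it suffices to show that they are equally spaced with equal masses. We may assume $j\ge2$.

Put $D=\phi*(1/q)$. Varying the locations gives $D'(\theta_i)=0$. Varying the masses shows that $D(\theta_i)$ does not depend on $i$, and its value is $1$ because $\int D\,dG=T$.

The difference between $G$ and Lebesgue measure has $2j$ sign changes. So $q-1$, and with it $1/q-1$, has at most $2j$. These functions are not identically zero, because Gaussian convolution is injective. By (∗), the $j$ double zeros at the atoms are all the zeros of $D-1$. For one choice of sign, $H=\pm(D-1)$ is therefore positive except at the atoms.

Let $\tau$ be the smallest gap between neighbouring atoms. Use the subscript $\tau$ for translation to the right by $\tau$, and suppose that $G\ne G_\tau$. The two measures share a support point, so $G-G_\tau$ has at most $2j-1$ atoms. The number of cyclic sign changes is even, so it is at most $2j-2$. The same bound holds for $q-q_\tau$ and for $1/q-1/q_\tau$. By (∗), $\Delta=H-H_\tau$ has at most $2j-2$ zeros.

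We now find $2j$ zeros, counted with multiplicity. Call a gap *short* if its length is $\tau$. At the right end of a short gap, $\Delta$ has a zero of order at least two. If all gaps are short, this gives $2j$ zeros.

Otherwise, split the atoms into maximal runs $\theta_i,\dots,\theta_{i+m}$, $m\ge0$, joined by short gaps. For each run,
$$\Delta(\theta_i)=-H(\theta_i-\tau)<0,\qquad\Delta(\theta_{i+m}+\tau)=H(\theta_{i+m}+\tau)>0.$$
The number of zeros between these two points is odd and at least $2m$, hence at least $2m+1$. There is another zero between $\theta_{i+m}+\tau$ and the start of the next run. Each run of $m+1$ atoms thus accounts for $2(m+1)$ zeros, and the total is again at least $2j$.

This contradiction shows that $G=G_\tau$. So the atoms are equally spaced with equal masses. $\square$

## 4 Extension to the Pitman–Yor Prior

Under the Pitman–Yor prior, each existing cluster makes further clusters more likely. As a result, the clusters forced by the tails multiply the prior growth $n^\xi$ by a power of $n$. For $p>0$ put
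$$r_n=n^{\xi+(1-\xi)/(3+p)}.$$

**Theorem 4.1.** *Let $\alpha>0$ and $0\le\xi<1$.*

*(a) Uniformly over data satisfying (2.4), w.o.p. $K_n\le Cn^\xi B^{1-\xi}$. In particular, if $n^{-1}\sum_i|x_i|^p$ is bounded, then $K_n\le Cr_n$ w.o.p.*

*(b) There is a sequence of data sets with $n^{-1}\sum_i|x_i|^p$ bounded for which $\mathbb P(K_n\ge cr_n\mid\{x_i\}_{i=1}^n)\to1$.*

*Proof.* For $\xi>0$ we use the gamma randomization of Pitman and Yor [19]. As a function of $s$,
$$\prod_{j=0}^{s-1}(\alpha+j\xi)\propto\int_0^\infty a^{s+\alpha/\xi-1}e^{-a/\xi}da.$$
So the posterior can be augmented with a random variable $a$. Given $a$, the configuration has law $Q_a$. Given the configuration, $a/\xi$ has the gamma law with shape $K_n+\alpha/\xi$ and unit scale. The shape lies in $[1,n+\alpha/\xi]$, so $e^{-\ell^2}\le a\le n^2$ w.o.p. Consequently (3.4), (3.5), Lemma 3.4(i) and Lemma 3.7 with $\mu=0$ hold for the PYPMM posterior, since their proofs are uniform over this range of $a$.

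*Part (a).* The case $\xi=0$ is Theorem 3.1. Let $\xi>0$ and $U=n^\xi B^{1-\xi}$. Condition on $S=S(W_0)$ and on the configuration of the other indices. By (3.5) we may assume that this configuration has $k\le CB$ blocks. Writing $Z_S=Z_{S,W_0}$, the conditional density of $a$ is
$$h(a)\propto a^{k+\alpha/\xi-1}e^{-a/\xi}Z_S(a).$$

Expanding the factor $a_1+a_2$ in each block gives
$$Z_S(a_1+a_2)=\sum_{S'\subseteq S}Z_{S\setminus S'}(a_1)\,Z_{S'}(a_2).$$
Apply (3.6) to each $Z_{S'}(a_2)$ with $z=1-B/n$, for which $z^{-n}\le e^{2B}$ and $\psi(z)=(1-B/U)/\xi$. Summing over $S'$ again yields
$$Z_S(a_1+a_2)\le\exp\big(CB+a_2(1-B/U)/\xi\big)\,Z_S(a_1+1).$$

For $a'\in[U,U+1]$ and $t\ge2$, take $a_1=a'-1$ and $a_2=tU-a_1\ge(t-1)U$. Then
$$\frac{h(tU)}{h(a')}\le\exp\big(CB(1+\log t)-(t-1)B/\xi\big).$$
This is at most $e^{-tB/2}$ once $t\ge t_0$, for a constant $t_0$. Since $h$ is a probability density, we can choose $a'$ with $h(a')\le1$. Integrating over $t\ge t_0$ and using $B\ge\ell^4$ shows that $a\le t_0U$ w.o.p.

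Given any configuration with $K_n\ge2t_0U/\xi$, Chebyshev's inequality gives $a>t_0U$ with probability at least $1/2$. Hence $K_n<2t_0U/\xi$ w.o.p. The statement about moments follows from Corollary 3.5.

*Part (b).* Put $L=n^{1/(3+p)}$. Place $\lfloor L^3\rfloor$ *outer* observations at equal spacings in $[L,2L]$. Their $p$-th powers sum to at most $2^pn$. The other $n_1\sim n$ observations are *inner* and form a vector $y$. Call $y$ *admissible* if $\max_i|y_i|\le\ell$ and $\sum_i|y_i|^p\le M_0n$, where $M_0$ is a large constant.

Apply Lemma 3.7 with $\varrho=1$, $I=[1.1,1.9]$ and $J=[1.2,1.8]$. Uniformly over admissible $y$, w.o.p. at least $k_0=\lceil cL\rceil$ centres lie in $LJ$. For $\xi=0$, taking $y=0$ finishes the proof.

Let $\xi>0$. By (3.4), w.o.p. every inner observation has $|\vartheta_i|\le4\ell$. By Lemma 3.4(i), w.o.p. every outer observation has $\vartheta_i\ge0.2L-\ell$. So w.o.p. no block contains both kinds, and the outer observations form $k\ge k_0$ blocks.

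Condition on the absence of mixed blocks and on the outer partition. The inner partition then follows the PYPMM posterior for the data $y$, with parameters $(\alpha+\xi k,\xi)$. Its number of blocks is stochastically increasing in $k$, because
$$\prod_{j=0}^{s-1}\frac{\alpha+\xi k+\xi j}{\alpha+\xi k_0+\xi j}$$
is nondecreasing in $s$. It remains to find an admissible $y$ whose posterior, with $\alpha'=\alpha+\xi k_0$ in place of $\alpha$, concentrates on at least $cr_n$ blocks.

Draw $y$ from the PYPMM with parameters $(\alpha',\xi)$. Each coordinate is $\mathcal N(0,1+\sigma^2)$, so $y$ is admissible with probability at least $1/2$. Under this prior, $Y_m=K_m+\alpha'/\xi$ increases by one at the next step with probability $\xi Y_m/(\alpha'+m)$. Therefore
$$\mathbb EY_{m+1}=\Big(1+\frac\xi{\alpha'+m}\Big)\mathbb EY_m,\qquad\mathbb E[Y_{m+1}(Y_{m+1}+1)]=\Big(1+\frac{2\xi}{\alpha'+m}\Big)\mathbb E[Y_m(Y_m+1)].$$
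Starting from $Y_0=\alpha'/\xi$, we get
$$\mathbb EY_{n_1}\asymp\alpha'(n/\alpha')^\xi\asymp r_n,\qquad\mathbb EY_{n_1}^2\le(1+\xi/\alpha')(\mathbb EY_{n_1})^2.$$
Since $\alpha'\to\infty$ and $\alpha'=o(r_n)$, the prior probability of $K_{n_1}<cr_n$ tends to zero for small $c$. This prior probability is the average over $y$ of the corresponding posterior probability. So for some admissible $y$ the posterior probability is at most twice as large. $\square$

## 5 Examples

### 5.1 Student distributions

A Student distribution with $\beta$ degrees of freedom satisfies (3.10). The DPMM therefore splits this single unimodal population into about $\kappa n^{1/(3+\beta)}$ clusters. For standard Cauchy data,
$$K_n\sim2\Big(\frac{2\sigma^2n}\pi\Big)^{1/4}\int_0^\infty\Psi(\nu)^{1/4}d\nu.$$
For $\beta>2$ the variance is finite, and the exponent approaches $1/5$ as $\beta\downarrow2$. So the exponent $1/5$ cannot be lowered even for i.i.d. data with finite variance.

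### 5.2 Infinite Gaussian mixtures

Fix $0<\lambda<1$. Take unit-variance Gaussian components with means $\pm j^\lambda$ and weights $w_j\propto j^{-1-\lambda\beta}$, for $j\ge1$. The spacing of the means tends to zero, and the weight per unit length near $x$ is asymptotically proportional to $|x|^{-1-\beta}$. A Riemann sum approximation then gives (3.10).

The expected number of components represented in the sample is of order
$$\sum_j\min(1,nw_j)\asymp n^{1/(1+\lambda\beta)}.$$
The DPMM posterior has order $n^{1/(3+\beta)}$ clusters for every $\lambda$. Here the kernel is correctly specified, and the posterior count diverges at a rate that matches neither the prior nor the truth. This gives a negative answer to the question in [23] of whether the posterior must follow the true rate of growth.

## 6 Discussion

Under a Gaussian prior on the means, the tails of the data limit how far lower bounds on $R(s)$ can be improved. With a bounded second moment, the order $1/s$ is correct in geometric mean, up to $(\log n)^2$, for $Cn^{1/5}\le s\le n/8$. With power-law tails, the change from stretched-exponential odds to odds near $1/s$ takes place at $(\kappa+o(1))n^{1/(3+\beta)}$.

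Several questions remain. Our upper bounds on $R$, and the limit in Theorem 3.6(b), concern geometric means, and we have not proved them for each individual $s$. For the PYPMM we have found the worst-case order, but not the order for a given Student distribution. For exponential or lighter tails, Theorem 3.1 gives a polylogarithmic bound whose power we have not optimized. Finally, the quadrature and zero-counting arguments are one-dimensional and assume a known kernel variance.
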